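# Who Moves First? The Minimax Gap of Correlation-Robust Pricing for a Unit-Demand Buyer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts item prices for $n$ items to one unit-demand buyer. She knows the marginal distribution of each value, and an adversary chooses the correlation. Babaioff, Feldman, Gonczarowski, Lucier and Talgam-Cohen (2020) let the adversary see the prices first. We ask how much this order of moves matters, and show that the worst-case ratio between the min-max and max-min revenues is $\Theta(\sqrt n)$. The upper bound holds for arbitrary marginals and comes from one explicit copula, which depends on neither the prices nor the marginals. In the matching example, the seller gains the factor $\Omega(\sqrt n)$ by randomizing among $n+1$ price vectors. For item prices and a buyer who wants up to $k$ items, the ratio is $\Theta(\sqrt{n/k})$. Finally, if the prices offered to a unit-demand buyer are fixed and the seller chooses only which items to offer, the worst-case ratio falls to $\Theta(\log n)$.

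## 1 Introduction

In Carroll's model of correlation-robust selling [6], the seller knows how the value of each item is distributed, and evaluates a mechanism by its revenue under the least favorable joint distribution. For an additive buyer, the resulting game between the seller and the Adversary has a saddle point at which the items are priced separately. It therefore makes no difference which player moves first.

Babaioff et al. [3] brought this model to a unit-demand buyer. Here a cheap item can *cannibalize* an expensive one by giving the buyer slightly more utility. They compute the Adversary's best response to given prices, and prove that the best guarantee $R^*$ of a price vector is hard to approximate. In explaining the difficulty, they point out that their Adversary fits the correlation to the prices, whereas a Bayesian seller fits the prices to the correlation.

We measure this advantage. *Is there always one correlation that is bad for all prices at once, or does the Adversary need to see the prices?* Let $\overline R$ be the revenue that the seller can guarantee if she prices after the correlation is revealed. Then $\overline R/R^*$ measures the worth of learning the correlation. It also bounds what a seller who never learns it can gain by drawing her prices at random.

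The bounds of [3] imply $\overline R\le nR^*$. The two standard correlations, independence and comonotonicity, certify nothing better than a linear factor (Proposition 4.4). Our first result gives a correlation that does.

**Theorem 1.1** (See Theorem 3.2). *For every $n$ there is a copula such that, for any $n$ marginals joined by it, no item pricing earns more than $48\sqrt n\,R^*$ from a unit-demand buyer.*

To sample the copula, draw one equal-revenue random number and give it to every item as a score. Independently for each item, with probability $1/\sqrt n$, multiply its score by a fresh equal-revenue number truncated at $\sqrt n$. The quantile of each item's value is the quantile of its score.

In the worst case, knowing the marginals does not help the Adversary beyond a constant factor.

**Theorem 1.2** (See Theorem 4.1). *For every $n$ there are finitely supported marginals, and a distribution over $n+1$ item pricings, that earns at least $\frac1{18}\sqrt n\,R^*$ from a unit-demand buyer under every correlation.*

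We prove both bounds for item pricings and a buyer who wants up to $k$ items. The gap is then $\Theta(\sqrt{n/k})$, which connects the unit-demand and additive cases.

A pricing decides both which items are offered and what they cost. Concealing the first decision alone is worth much less.

**Theorem 1.3** (See Theorems 5.1 and 5.2). *Suppose that the buyer is unit-demand, prices are fixed, and the seller chooses only the set of items to offer. The ratio between her min-max and max-min revenues is $O(\log n)$. On some instances, a random set guarantees $\Omega(\log n)$ times as much as any fixed set.*

Our lower bounds use irregular marginals with very wide ranges. For marginals with a monotone hazard rate, [3, Theorem 5.3] already implies $\overline R\le3.443R^*$. We do not settle the intermediate case.

**Open Question 1.4.** *For a unit-demand buyer with regular marginals, is $\overline R/R^*$ bounded by a constant?*

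### 1.1 Comparison with Randomization in Other Robust Models

The closest work on our question uses other uncertainty sets. Guan and Mišić [11] study random price vectors against an uncertain demand model, and analyze when randomization helps. Wang, Peura and Wiesemann [14] do so for random assortments. Giannakopoulos, Poças and Tsigonias-Dimitriadis [9] compare deterministic and randomized selling under moment information. To our knowledge, neither a sublinear upper bound nor a superconstant lower bound was known for either of our gaps when the uncertainty set consists of all couplings of given marginals.

Random prices should be distinguished from *lotteries*, in which the buyer pays for a random allocation [5, 13]. Our buyer always sees ordinary prices and receives the item that he selects. Our upper bounds make no claim about lotteries.

### 1.2 Other Related Work

Gravin and Lu [10] extend Carroll's theorem to a buyer with a budget, and Bei et al. [4] study correlation-robust single-item auctions. The price of correlations of Agrawal et al. [1] compares the worst coupling with the independent one. Our comparison also uses a fixed copula, but independence is unsuitable for it.

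Several of our tools are borrowed. Exponentially separated value levels appear in the hardness proof of [3], and earlier in [5, 13]. Our thinning lemma uses the sampling argument familiar from probabilistic bounds on independent sets [2] and from contention resolution [7]. Multiplying a common heavy-tailed factor by random weights is a standard construction in extreme-value theory [12]. Section 5 uses pairwise independent sampling [8].

## 2 Preliminaries

### 2.1 Model

**Problem instance.** There are $n\ge2$ items, with marginals $F_1,\dots,F_n$ on $[0,\infty)$. A joint distribution $F$ of the values $(v_1,\dots,v_n)$ is *compatible* if it has these marginals. A *pricing* is a vector $p\in[0,\infty]^n$. Item $i$ is *affordable* if its utility $v_i-p_i$ is nonnegative. Items priced at $\infty$ are omitted from revenue sums.

**The buyer.** For $1\le k\le n$, a *$k$-demand* buyer purchases the $k$ affordable items of highest utility, or all affordable items if there are fewer than $k$. Unit demand is the case $k=1$. As in [3], ties are broken by an arbitrary consistent rule, under which the comparison of two items does not depend on the other items. Write $(i,v_i)\succ(j,v_j)$, and say that $i$ *beats* $j$, if the buyer ranks $i$ at value $v_i$ above $j$ at value $v_j$.

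### 2.2 The Order of Moves

**Prices.** Let $R(p,F)$ be the expected revenue, and let $R(p)=\inf_F R(p,F)$. All infima are over compatible $F$. Define
$$R^*=\sup_pR(p),\qquad R^{\rm rand}=\sup_{\mathcal D}\inf_F\mathbb E_{p\sim\mathcal D}R(p,F),\qquad \overline R=\inf_F\sup_pR(p,F),$$
where $\mathcal D$ ranges over finitely supported distributions of pricings. Clearly $R^*\le R^{\rm rand}\le\overline R$.

**Assortments.** For $S\subseteq[n]$, let $p_S$ agree with $p$ on $S$ and equal $\infty$ elsewhere. Restricting the seller to these pricings gives the analogous quantities
$$A^*(p)\le A^{\rm rand}(p)\le\overline A(p).$$
In particular, $A^*(p)=\max_SR(p_S)\le R^*$.

## 3 One Correlation Against All Prices

We define a family of couplings, prove a lower bound on $A^*(p)$, and then choose a coupling whose revenue can be charged to that bound.

### 3.1 Common-Shock Couplings

Fix $a,b\ge1$ with $\ln b\le a$. Let $Y\ge1$ satisfy $\Pr[Y>t]=1/(at)$ for $1\le t<b$, and $\Pr[Y>b]=0$. Then
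$$\mathbb EY=1+\frac{\ln b}{a}\le2,\qquad \mathbb EY^2=1+\frac{2(b-1)}a.$$

Draw $\theta$ uniformly from $(0,1)$ and, independently, i.i.d. copies $Y_1,\dots,Y_n$ of $Y$. Given cutoffs $\tau_i\in[0,\infty]$, call item $i$ *boosted* if $\theta\le\tau_i$. Put $Z_i=\theta/Y_i$ if $i$ is boosted, and $Z_i=\theta$ otherwise.

The distribution function $\Phi_i$ of $Z_i$ is continuous. Since $\theta/Y_i\le Z_i\le\theta$, it satisfies $z\le\Phi_i(z)\le2z$ on $[0,1]$. Set
$$v_i=V_i(Z_i),\qquad\text{where } V_i(z)=F_i^{-1}\bigl(1-\Phi_i(z)\bigr)$$
and $F_i^{-1}(q)=\inf\{v\ge0:F_i(v)\ge q\}$. As $\Phi_i(Z_i)$ is uniform, this defines a compatible distribution. Each $V_i$ is nonincreasing.

Fix a pricing $p$. For $i\ne j$ and $z\in(0,1)$, let
$$c_{ij}(z)=\sup\{z'\in(0,1):(i,V_i(z'))\succ(j,V_j(z))\},\qquad x_{ij}(z)=\min\{1,c_{ij}(z)/z\},$$
with $\sup\emptyset=0$. Informally, $x_{ij}(z)$ is the fraction of item $j$'s top $z$ mass that item $i$ could cannibalize. The set defining $c_{ij}(z)$ is an initial interval, so
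$$\Pr[v_j\ge V_j(z)]\ge z,\qquad c_{ij}(z)\le\Pr[(i,v_i)\succ(j,V_j(z))]\le2c_{ij}(z).\tag{1}$$
Each probability in (1) involves a single marginal. Hence (1) holds under *every* compatible distribution.

Under the coupling just defined, condition on $\theta=zy$ with $y\ge1$. A boosted item $i$ beats $(j,V_j(z))$ whenever $x_{ij}(z)Y_i>y$. These events are independent across $i$, and
$$\Pr[x_{ij}(z)Y_i>y]\ge\frac{x_{ij}(z)}{ay}-\frac1{ab},\tag{2}$$
because $\Pr[Y>t]\ge\frac1{at}-\frac1{ab}$ for all $t\ge1$.

### 3.2 Thinning an Assortment

If the items of a set threaten one another only moderately, then some subset has a good guarantee.

**Lemma 3.1.** *Consider a $k$-demand buyer, a set $T\subseteq[n]$ and $d\ge1$. Suppose that each $j\in T$ has a number $z_j\in(0,1)$ with*
$$V_j(z_j)\ge p_j\qquad\text{and}\qquad\sum_{i\in T\setminus\{j\}}x_{ij}(z_j)\le kd.$$
*Then $\sum_{j\in T}p_jz_j\le8d\,A^*(p)$.*

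*Proof.* Fix $S\subseteq T$, an item $j\in S$ and any compatible $F$. Condition on $v_j\ge V_j(z_j)$. By (1), this event has probability at least $z_j$, and given it, item $i$ beats $j$ with probability at most $2x_{ij}(z_j)$. Item $j$ is affordable, so it is sold unless at least $k$ offered items beat it. Markov's inequality gives
$$R(p_S,F)\ge\sum_{j\in S}p_jz_j\Bigl(1-\frac2k\sum_{i\in S\setminus\{j\}}x_{ij}(z_j)\Bigr).$$
The right side does not depend on $F$, so it is at most $A^*(p)$.

Now put each item of $T$ in $S$ independently with probability $\xi=1/(4d)$. Taking expectations,
$$A^*(p)\ge\xi(1-2\xi d)\sum_{j\in T}p_jz_j=\frac1{8d}\sum_{j\in T}p_jz_j.\qquad\square$$

### 3.3 The Upper Bound

Let $F^\circ$ be the common-shock coupling with $a=b=\sqrt{n/k}$ and all cutoffs infinite. Its copula, the law of $(1-\Phi_i(Z_i))_i$, depends only on $n$ and $k$.

**Theorem 3.2.** *For a $k$-demand buyer, any marginals and any pricing $p$,*
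$$R(p,F^\circ)\le106\sqrt{n/k}\;A^*(p).$$
*Consequently $\overline R\le106\sqrt{n/k}\,R^*$. For $k=1$, the constant $106$ can be replaced by $48$.*

*Proof.* Let $d_j(z)=\frac1k\sum_{i\ne j}x_{ij}(z)$, and let $\mu_j(d)$ be the Lebesgue measure of
$$\{z\in(0,1):V_j(z)\ge p_j,\ d_j(z)\le d\}.$$
The measure of this set is at most its supremum. Apply Lemma 3.1 to the items whose sets are nonempty, with each $z_j$ approaching the supremum. This yields
$$\sum_jp_j\mu_j(d)\le8d\,A^*(p)\qquad\text{for all }d\ge1.\tag{3}$$

Fix $j$ and condition on $Y_j=y$ and $\theta=zy$, so that $Z_j=z$. Put $r=d_j(z)/(ay)$. The number $N$ of items that beat $j$ is a sum of independent indicators, and (2) gives
$$\mathbb EN\ge kr-n/a^2=k(r-1).$$
Item $j$ is sold only if $N<k$. We bound the probability of this event by $\Pr[W\ge r]$ for an auxiliary independent random variable $W\ge1$. Let $\mathcal E$ be exponential with mean $1$.

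- If $k=1$, then $\Pr[N=0]\le\min\{1,e^{1-r}\}$. Take $W=1+\mathcal E$, which has mean $2$.
- In general, $\Pr[N<k]\le2^k\,\mathbb E[2^{-N}]\le(2e^{(1-r)/2})^k$, and hence $\Pr[N<k]\le\min\{1,2e^{(1-r)/2}\}$. Take $W=1+2\ln2+2\mathcal E$, which has mean less than $4.39$.

Integrating with $d\theta=y\,dz$ gives
$$\Pr[j\text{ is sold}]\le\mathbb E\bigl[Y\,\mu_j(aYW)\bigr].$$
Multiply by $p_j$, sum over $j$, and apply (3):
$$R(p,F^\circ)\le8a\;\mathbb E[Y^2]\;\mathbb E[W]\;A^*(p).$$
Since $\mathbb EY^2<3$, both constants follow. $\square$

## 4 A Matching Lower Bound

**Theorem 4.1.** *For every $n\ge2$ and $1\le k\le n$, there are finitely supported marginals such that, for a $k$-demand buyer,*
$$R^*\le6\sqrt{nk}\qquad\text{and}\qquad R^{\rm rand}\ge n/3.$$
*The second bound is achieved by a distribution over $n+1$ pricings.*

### 4.1 Construction and Proof Outline

Fix integers $s,M\ge2$, and let $B=2nM$. The value of item $i$ is:

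- $B^i$, its *base value*, with probability $B^{-i}$;
- $MB^\ell$, its *spike at level $\ell$*, with probability $B^{-\ell}/s$, for each $\ell\in[n]$;
- $0$ otherwise.

Each base value can supply one unit of revenue. To cannibalize it, the Adversary must spread the spikes of cheaper items over the event that the base value occurs. But spreading the spikes increases the revenue of a uniform price at the spike value. An Adversary who sees the prices knows whether to spread them. One who moves first does not.

### 4.2 Proof

**Lemma 4.2.** *In this instance, $R^*\le k(s+2+M/s)$.*

*Proof.* Fix $p$. Call item $i$ *cheap* at level $\ell$ if $p_i\le MB^{\ell-1}$, and *current* if $MB^{\ell-1}<p_i\le MB^\ell$.

For each level $\ell$, take $s+1$ events, called cells $0,\dots,s$, each of probability $B^{-\ell}/s$. All cells of all levels are disjoint, and outside them all values are zero. Item $\ell$ takes its base value on cells $1,\dots,s$ of level $\ell$. Each item's level-$\ell$ spike occupies one cell of that level, chosen as follows.

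- If at least $k(s+1)$ items are cheap, call the level *crowded*. Assign spikes so that every cell receives at least $k$ cheap items and item $\ell$ goes to cell $0$.
- Otherwise, assign all spikes to cell $0$.

All unassigned values are zero. This distribution is compatible.

On the cells of level $\ell$, only cheap or current items are affordable. Sales of cheap items contribute at most
$$\sum_\ell kMB^{\ell-1}\cdot2B^{-\ell}=k.$$
At a crowded level no current item is sold, since $k$ cheaper items have the highest value present.

Consider the uncrowded levels. In cell $0$ all values are equal, so the buyer pays only prices among the $k$ lowest. Each of these prices is current at no more than one level, where it contributes at most $M/s$. This gives at most $kM/s$ in total.

In the other cells of level $\ell$, the only current item that can be sold is item $\ell$, and it contributes at most $1$. If item $\ell$ is current at level $\ell$, it is cheap at every later level. So at most $k(s+1)$ uncrowded levels make such a contribution. Adding the three bounds proves the lemma. $\square$

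**Lemma 4.3.** *If $kM\ge n$, then a distribution over $n+1$ pricings earns at least $n/3$ under every compatible $F$.*

*Proof.* Let $p^0$ price each item $i$ at $B^i/2$. For $\ell\in[n]$, let $p^\ell$ price every item at $MB^\ell$.

Fix $F$, and let $\pi_\ell$ be the probability that at least $k$ items have value at least $MB^\ell$. Then
$$R(p^\ell,F)\ge kMB^\ell\pi_\ell\ge nB^\ell\pi_\ell.$$

Under $p^0$, item $\ell$ at its base value gives utility $B^\ell/2$. Any other item with value below $MB^\ell$ has value at most $MB^{\ell-1}<B^\ell/2$, and cannot beat it. Thus item $\ell$ is sold with probability at least $B^{-\ell}-\pi_\ell$, and
$$R(p^0,F)\ge\frac12\sum_\ell(1-B^\ell\pi_\ell).\tag{4}$$

Play $p^0$ with probability $2/3$ and each $p^\ell$ with probability $1/(3n)$. The terms in $\pi_\ell$ cancel, leaving $n/3$. $\square$

*Proof of Theorem 4.1.* Take $s=\lfloor\sqrt{n/k}\rfloor+1$ and $M=s^2$. Lemma 4.3 applies, and Lemma 4.2 gives $R^*\le2k(s+1)\le6\sqrt{nk}$. $\square$

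The same construction shows that neither standard copula could replace $F^\circ$ in Theorem 3.2.

**Proposition 4.4.** *For a unit-demand buyer, there are marginals with $R^*\le5$ and a pricing that earns at least $n/8$ under both the comonotonic and the independent distribution.*

*Proof.* Take $s=M=2$, so that $B=4n$. Lemma 4.2 gives $R^*\le5$. For every item $i$,
$$\Pr[v_i\ge2B^\ell]\le B^{-\ell}\Bigl(\frac12+\frac2B\Bigr)\le\frac34B^{-\ell}.$$
Under comonotonicity these events are nested, so $\pi_\ell\le\frac34B^{-\ell}$. Inequality (4), which did not use $kM\ge n$, shows that $p^0$ earns at least $n/8$.

Under independence, item $\ell$ at its base value is beaten with probability at most $\frac34nB^{-\ell}<\frac14$. So $p^0$ earns at least $3n/8$. $\square$

## 5 Fixed Prices and Random Assortments

Throughout this section the buyer is unit-demand. The Adversary knows $p$, but not the offered set.

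### 5.1 A Logarithmic Upper Bound

Knowing the prices, the Adversary can boost each item only on an event too rare to bring that item much revenue.

**Theorem 5.1.** *For any marginals and any pricing $p$, we have $\overline A(p)\le200(1+\log_2n)\,A^*(p)$.*

*Proof.* Ignore items priced at $\infty$. Write $A=A^*(p)$ and $\lambda=1+\log_2n$. Offering item $i$ alone shows that
$$p_i\Pr[v_i\ge p_i]\le A.\tag{5}$$
If $A=0$, all revenues are therefore zero, so assume $A>0$. Use the common-shock coupling with $a=\lambda$, $b=n$ and $\tau_i=A/(np_i)$, where $\tau_i=\infty$ if $p_i=0$.

Fix an assortment $S$. Sales of boosted items contribute at most $A/n$ per item, hence at most $A$ in total.

Given $\theta$, the values of the unboosted items are determined. Let $j(\theta)$ be the buyer's favorite affordable unboosted item of $S$, if there is one. No other unboosted item can be sold. For $j=j(\theta)$, the definition of $\tau_j$ together with (1) and (5) gives
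$$A/n<p_j\theta\le A.\tag{6}$$
In particular, every item with $p_i\le p_j/n$ is boosted. Put
$$D(\theta)=\sum_{i\in S:\ p_i\le p_j/n}x_{ij}(\theta).$$
By (2) with $y=1$, item $j$ is sold with conditional probability at most $\min\{1,e^{1-D(\theta)/\lambda}\}$. With $W=1+\mathcal E$ as before, the revenue from unboosted items is thus at most
$$\mathbb E_W\int_{\Theta(W)}p_{j(\theta)}\,d\theta,\qquad\text{where }\Theta(w)=\{\theta:j(\theta)\text{ exists and }D(\theta)\le\lambda w\}.$$

Fix $w$, and partition $\Theta(w)$ according to the dyadic range $[2^t,2^{t+1})$ containing $p_{j(\theta)}$. From each nonempty part, choose a point $\theta$ that is at least half the part's supremum. Put $j=j(\theta)$ in a set $T$, with $z_j=\theta$. Then $T$ has at most one item per dyadic range, and the integral is at most $4\sum_{j\in T}p_jz_j$.

For $j\in T$, split $\sum_{i\in T\setminus\{j\}}x_{ij}(z_j)$ into three parts.

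- Items with $p_i\le p_j/n$ contribute at most $\lambda w$.
- There are at most $2\lambda$ items with $p_j/n<p_i\le np_j$, and each contributes at most $1$.
- Suppose $p_i>np_j$. An item that beats an affordable item is itself affordable, so (1) and (5) give $c_{ij}(z_j)\le A/p_i$. By (6), $x_{ij}(z_j)\le np_j/p_i$. With one item per dyadic range, these terms sum to at most $3$.

The total is at most $\lambda(w+4)$. By Lemma 3.1, the integral is at most $32\lambda(w+4)A$. Since $\mathbb EW=2$, the revenue of $S$ is at most $(1+192\lambda)A$. $\square$

### 5.2 A Logarithmic Lower Bound

**Theorem 5.2.** *There is a constant $c>0$ such that, for all sufficiently large $n$, some finitely supported marginals and some pricing $p$ satisfy $A^{\rm rand}(p)\ge c\log n\cdot A^*(p)>0$.*

**Proof outline.** Items come in blocks of $J=\Theta(\log n)$ alternatives. The events on which the alternatives earn revenue have geometrically growing probabilities, so they have large disjoint parts. A rare high value of a cheaper item can cannibalize any one of these parts. We arrange that the Adversary cannot tell which part it should cover, and so loses a factor of order $J$. Finally, we combine many copies of this gadget so that a deterministic seller gains little from assortments other than the intended ones.

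#### 5.2.1 Block systems

A *block system* has ordered blocks $1,\dots,N$, with $N\ge2$. Each item $i$ has a block $t(i)$, a weight $w_i\ge1$, and an *interference* $e_{it}\ge0$ on each block $t$, with $e_{it}=0$ for $t\le t(i)$.

A set $T$ is *viable* if it has at most one item per block and
$$\sum_{i\in T}e_{i,t(j)}<w_j\qquad\text{for every }j\in T.$$
Subsets of viable sets are viable. We write $w(T)$ for the total weight of $T$.

To turn a block system into an instance, let $\Lambda$ be the sum of all weights and interferences. Put $B=N\Lambda$ and $p_i=B^{t(i)}$. Item $i$ has:

- utility $2t(i)$, on an event $H_i$ of probability $w_iB^{-t(i)}$;
- utility $2t+1$, on an event $E_{it}$ of probability $e_{it}B^{-t}$, for each $t$;
- value $0$ otherwise.

**Lemma 5.3.** *In this instance:*

*(a) $A^*(p)\le1+\max\{w(T):T\text{ viable}\}$.*

*(b) If $S$ has at most one item per block, then for every compatible $F$,*
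$$R(p_S,F)\ge\sum_{j\in S}p_j\Pr\Bigl[H_j\setminus\bigcup_{i\in S}E_{i,t(j)}\Bigr]-1.$$

*Proof.* (a) Fix $S$. Take disjoint intervals $\Omega_t\subseteq[0,1]$ of lengths $\Lambda B^{-t}$. For each item $j$ of block $t$, let $H_j$ be an initial segment of $\Omega_t$. Lay the events $E_{it}$ end to end from the left end of $\Omega_t$, starting with those for $i\in S$. This defines a compatible distribution.

Sales on $\Omega_t$ of items from earlier blocks contribute at most $\Lambda/B$, hence at most $1$ over all $t$. An item of block $t$ is sold on $\Omega_t$ with positive probability only if the heaviest such item $j\in S$ has $w_j>\sum_{i\in S}e_{it}$. In that case these sales contribute at most $w_j$. The items $j$ that arise in this way form a viable set.

(b) On the event displayed for $j$, item $j$ is sold unless some item has utility at least $2t(j)+2$. This exception has probability at most $\Lambda B^{-t(j)-1}$, so it costs at most $\Lambda/B=1/N$ per block. $\square$

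#### 5.2.2 The gadget

Fix an integer $J\ge1$. Let $m=16^J$ and $\gamma=J/15$, and choose a prime $q$ with $4m^2<q<8m^2$. Consider the grid
$$\Gamma=\{0,\dots,2m-1\}\times\{0,\dots,m-1\}\subseteq\mathbb F_q^2.$$
A *type* is an integer $y\in\{J+1,\dots,2J\}$. A *line of type $y$* is a set
$$\{(a+h,\ b+hm/4^y):h\in\mathbb F_q\},\qquad\text{with integers }0\le a<m,\quad0\le b<m/4^y.$$

Such a line meets $\Gamma$ in exactly $4^y$ points. Indeed, the first coordinate forces $h$ to be an integer in $(-m,2m)$. Since $q>4m^2$, the second coordinate then lies in the grid exactly when $0\le h<4^y$, and for these $h$ the first coordinate does too. The pair $(a,b)$ is the grid point of the line with the smallest second coordinate. Hence there are $m^2/4^y$ lines of type $y$. They are parallel, and different types have different slopes.

Let $U=\mathbb F_q^{11}$. The gadget has a block for each pair $(u,\phi)$, where $u\in U$ and $\phi:\mathbb F_q^2\to U$ is an affine map. The blocks are ordered arbitrarily. Block $(u,\phi)$ contains one item $(u,\phi,y)$ of weight $4^y\le m$ for each type $y$.

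For an affine hyperplane $X\subset U$, define the assortment
$$C_X=\{(u,\phi,y):u\in X\text{ and }\phi^{-1}(X)\text{ is a line of type }y\}.$$
It has at most one item per block. Any given line is the preimage of $X$ under exactly $|X|^2(|U|-|X|)$ affine maps. So all these assortments have the same weight,
$$\omega=Jm^2|U|^4q^{-3}(1-1/q).$$

Let $\varepsilon=\gamma|U|/(q\omega)$. The interference of item $(u,\phi,y)$ on a later block $(u',\phi')$ is
$$\varepsilon\,4^y\,\bigl|\{g\in\Gamma:\phi'(g)=u\}\bigr|.$$

We first show that an Adversary who sees a subset of $C_X$ leaves the seller little weight.

**Lemma 5.4.** *Every viable $T\subseteq C_X$ has $w(T)\le60\,\omega/J$.*

*Proof.* We show $w(T)\le4\omega/\gamma$, and may assume $w(T)\ge2\omega/\gamma$. Let $T_1$ be the shortest prefix of $T$, in block order, with weight at least $2\omega/\gamma$. Since $m\le\omega/\gamma$, we have $w(T_1)\le3\omega/\gamma$.

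For each $u\in X$, the items of $C_X$ with first coordinate $u$ weigh $\omega/|X|$ in total. Let $f(u)\in[0,1]$ be the fraction of this weight that lies in $T_1$. The mean of $f$ over $X$ is $\alpha=w(T_1)/\omega\ge2/\gamma$.

Take $(u',\phi',y')\in T\setminus T_1$, and let $L=\phi'^{-1}(X)$. The total interference of $T_1$ on its block is
$$\gamma\sum_{g\in L\cap\Gamma}f(\phi'(g)).$$
Viability forces the average of the $4^{y'}$ summands to be less than $1/\gamma\le\alpha/2$.

Now fix $u'$ and $L$, and draw $\phi'$ uniformly subject to $\phi'^{-1}(X)=L$. The points $\phi'(g)$ for $g\in L$ are uniform in $X$ and pairwise independent. The average therefore has mean $\alpha$ and variance at most $\alpha/4^{y'}$. By Chebyshev's inequality, it is below $\alpha/2$ with probability at most
$$\frac4{\alpha4^{y'}}\le\frac{2\gamma}{4^{J+1}}\le\frac1\gamma.$$
Summing over $u'$ and $L$ gives $w(T\setminus T_1)\le\omega/\gamma$. $\square$

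The next lemma limits an Adversary who does not see $X$. Write $(t,y)$ for the item of type $y$ in block $t$.

**Lemma 5.5.** *For a uniformly random affine hyperplane $X$,*
$$\sum_{i,t}e_{it}\,\max_{y'}\Pr_X\bigl[i\in C_X\text{ and }(t,y')\in C_X\bigr]\le\omega/3.$$

*Proof.* Expand the interferences and drop the requirement that block $t$ come after item $i$. The sum is then bounded by a sum over tuples $(y,g,u',\phi,\phi')$, where
$$g\in\Gamma,\qquad i=(\phi'(g),\phi,y),\qquad t=(u',\phi').$$
Each tuple contributes $\varepsilon4^y$ times the maximum probability in the statement.

A triple $(u',\phi,\phi')$ is specified by seven points of $U$: the point $u'$, and the images of a fixed affine basis of $\mathbb F_q^2$ under $\phi$ and $\phi'$. Call the triple *generic* if these points are affinely independent. Among the $|U|^7$ triples, the nongeneric fraction is at most $\sum_{h=0}^5q^{h-11}\le q^{-5}$. For those triples we bound the probability by $1\le m^24^{-y}$.

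Fix a generic triple and a type $y'$. If both items belong to $C_X$, then $X$ contains:

- the point $u'$;
- the line $\phi'(L')$, where $L'$ is the unique line of type $y'$ through $g$ (if there is none, the event is impossible);
- the line $\phi(L)$, for one of the $m^24^{-y}$ lines $L$ of type $y$.

For each $L$, these sets contain five affinely independent points. A uniformly random hyperplane contains five such points with probability $\frac{q^7-1}{q(q^{11}-1)}\le q^{-5}$. So for every $y'$, the probability is at most $m^24^{-y}q^{-5}$.

There are $J$ choices of $y$ and $2m^2$ choices of $g$. The whole sum is therefore at most
$$J\cdot2m^2\cdot|U|^7\cdot2\varepsilon m^2q^{-5}=\frac{4\gamma\,\omega}{J(1-1/q)^2}\le\frac{5\gamma\,\omega}J=\frac\omega3.\qquad\square$$

#### 5.2.3 Proof of Theorem 5.2

**Combining copies.** Choose a prime $\rho$ between the total weight of the gadget and twice that weight. It exceeds the number of hyperplanes of $U$, so we may identify the hyperplanes with distinct elements of $\mathbb F_\rho$. Take one copy of the gadget for each point of $\mathbb F_\rho^2$, and place the copies one after another.

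Let $i$ be an item in copy $P$, and let $t$ be a block in a later copy $P'$. Set $e_{it}=0$ if the slope of the line through $P$ and $P'$ is a hyperplane $X$ with $i\in C_X$. Otherwise, and in particular if that line is vertical, set $e_{it}=m$. In the second case, no viable set contains both $i$ and an item of block $t$. Convert the resulting block system into an instance as in Section 5.2.1.

**Deterministic assortments.** A viable set meets at most one copy on each vertical line, hence at most $\rho$ copies. In each of these except the last, it lies within a single $C_X$, determined by the slope to the last copy. The last copy weighs at most $\rho$. Lemmas 5.3(a) and 5.4 give
$$A^*(p)\le1+\rho+60\rho\omega/J\le62\rho\omega/J.\tag{7}$$

**A random assortment.** Choose a hyperplane $X$ uniformly, and then a uniformly random line of slope $X$ in $\mathbb F_\rho^2$. Offer $C_X$ in every copy on that line. No offered item interferes with the block of an offered item in another copy. Each copy is used with probability $1/\rho$, independently of $X$.

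Fix any compatible $F$ and one copy. For each block $t$ of this copy, define
$$G_{t,y}=H_{(t,y)}\setminus\bigcup_{y'<y}H_{(t,y')}.$$
For fixed $t$ these events are disjoint, and
$$B^t\Pr[G_{t,y}]\ge4^y-\sum_{y'<y}4^{y'}\ge\tfrac23\,4^y.$$
When the copy is used, its contribution to the sum in Lemma 5.3(b) is therefore at least
$$\tfrac23\,\omega-\sum_{(t,y)\in C_X}\ \sum_{i\in C_X}B^t\Pr[G_{t,y}\cap E_{it}].$$

Disjointness gives $\sum_yB^t\Pr[G_{t,y}\cap E_{it}]\le e_{it}$. Since $F$ does not depend on $X$, the expectation of the subtracted term is at most the sum in Lemma 5.5, which is at most $\omega/3$. Summing over the $\rho^2$ copies,
$$A^{\rm rand}(p)\ge\rho\omega/3-1\ge\rho\omega/4.$$
Together with (7), this gives $A^{\rm rand}(p)\ge\frac J{248}A^*(p)$. Offering a single item shows that $A^*(p)>0$.

The instance has $\rho^2J|U|^4=2^{O(J)}$ items. Given a large $n$, take the largest $J$ for which it has at most $n$ items, and pad it with items of value $0$ and price $1$. Then $J=\Omega(\log n)$, which proves the theorem. $\square$

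## References

[1] S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.

[2] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

[3] M. Babaioff, M. Feldman, Y. A. Gonczarowski, B. Lucier and I. Talgam-Cohen. Escaping cannibalization? Correlation-robust pricing for a unit-demand buyer. *EC*, 2020. arXiv:2003.05913.

[4] X. Bei, N. Gravin, P. Lu and Z. G. Tang. Correlation-robust analysis of single item auction. *SODA*, 2019.

[5] P. Briest, S. Chawla, R. Kleinberg and S. M. Weinberg. Pricing randomized allocations. *SODA*, 2010.

[6] G. Carroll. Robustness and separation in multidimensional screening. *Econometrica*, 2017.

[7] C. Chekuri, J. Vondrák and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 2014.

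[8] B. Chor and O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 1989.

[9] Y. Giannakopoulos, D. Poças and A. Tsigonias-Dimitriadis. Robust revenue maximization under minimal statistical information. arXiv:1907.04220.

[10] N. Gravin and P. Lu. Separation in correlation-robust monopolist problem with budget. *SODA*, 2018.

[11] X. Guan and V. V. Mišić. Randomized robust price optimization. arXiv:2306.09659.

[12] L. de Haan. A spectral representation for max-stable processes. *Annals of Probability*, 1984.

[13] S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *Journal of Economic Theory*, 2019.

[14] Z. Wang, H. Peura and W. Wiesemann. Randomized assortment optimization. *Operations Research*, 2024. doi:10.1287/opre.2022.0129.
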